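Claude

*Autonomous unpublished manuscript*

**Summary:** When several budgets are spread over common activities, the multipliers solve a system of equations to which each activity contributes one term. A family of smooth activities is shown to give at most one solution in every such system, however the activities are weighted and connected, if and only if their Jacobians are all accretive in one and the same $\ell_r$ norm. This is applied to the game in which several bettors solve Thrall's inverse power problem against one another. It yields the exact share of a pool below which such an equilibrium is unique and computable in pseudo-polynomial time, and above which equilibria can be multiple and PPAD-hard to approximate.

# UNIQUENESS IN ALLOCATION PROBLEMS WITH SEVERAL BUDGETS

## §1. Introduction.

In RM-935 Thrall [17] minimized a sum of convex decreasing functions under a single budget. He reduced the problem to one equation for the multiplier, with one term for each activity. Its solution is unique because a sum of monotone functions is monotone. When several persons spend their own budgets on the same activities there are several equations, and the terms need not be gradients. The present note determines which properties of the separate terms can then take the place of monotonicity.

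Three such properties are classical: positive semidefiniteness of the Jacobian, as in Rosen [13]; column dominance, as with gross substitutes [2]; and row dominance. They are the cases $r=2,1,\infty$ of accretivity in $\ell_r$, and it is known that any other $r$ also suffices [1, 11]. For one given matrix the exact criterion involves its principal minors, as shown by Samelson, Thrall and Wesler [14] and by Sandberg and Willson [15]. That criterion, however, is not preserved under addition. Theorems 1 and 2 show that accretivity for a common $r$ is necessary as well as sufficient. We know of no earlier statement of this converse.

We apply it to Thrall's inverse power case with several bettors, each horse carrying a positive outside stake. For exponent $\gamma=1$ this is the pari-mutuel problem of Isaacs [10] with fixed budgets. It is also a form of the trading post [16] or lottery Blotto game. If the bettors ignore their effect on the odds, the equilibrium odds are unique [8]. Uniqueness and approximation results are known for contests with commonly valued prizes [7, 18]. With different valuations, Feldman, Lai and Zhang [9] found multiple equilibria for two players and two goods. Hardness is known for discrete winner-take-all Blotto games [3].

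For every $\gamma>0$, and with no limit on the number of bettors on a horse, Theorems 3 and 4 locate the critical share $\theta^*(\gamma)$ at which uniqueness and tractability are lost together. For $\gamma=1$ it lies between $0.832$ and $5/6$, and none of the three classical conditions reaches it.

## §2. Notation and Preliminaries.

Let $\mathcal A$ be any nonempty family of real square matrices, not necessarily of the same order. A *copy* of a $d\times d$ matrix $A$ is a matrix $EAE^T$, where the columns of $E$ are $d$ distinct unit vectors of $\mathbb R^m$. Thus $A$ is placed on $d$ of the $m$ coordinates. A *network* over $\mathcal A$ is a finite sum of copies of members of $\mathcal A$ with nonnegative weights. The order $m$ is arbitrary.

The letter $D$ always denotes a diagonal matrix with positive diagonal entries. If $M_S$ is the principal submatrix of $M$ on the index set $S$, then

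$$\det(M+D)=\sum_S \det M_S\prod_{i\notin S}D_{ii}. \tag{1}$$

Hence if some $M+D$ is singular, $M$ has a negative principal minor $\det M_S$. Taking $D$ small on $S$ and large elsewhere then gives $\det(M+D)<0$.

A *P-matrix* is one whose principal minors are all positive. By the theorem of Samelson, Thrall and Wesler [14], if $H$ is a P-matrix, then for any vectors $R$ and $q$ there is exactly one $\zeta$ with

$$\max\{\zeta_i-R_i,\ (H\zeta+q)_i\}=0\quad\text{for all } i. \tag{2}$$

We write $\varphi(t)=|t|^{r-1}\operatorname{sgn}t$, and apply $\varphi$ to vectors coordinatewise.

## §3. Matrices of Type r.

For $1\le r\le\infty$ we say that $A$ is of *type $r$*, or accretive in $\ell_r$, if $\|z\|_r$ never increases along a solution of $\dot z=-Az$. The familiar equivalent conditions are

$$
\begin{aligned}
&\textstyle\sum_i\varphi(z_i)(Az)_i\ge0\ \text{ for all } z &&(1<r<\infty),\\
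&\textstyle a_{jj}\ge\sum_{i\ne j}|a_{ij}|\ \text{ for all } j&&(r=1),\\
&\textstyle a_{ii}\ge\sum_{j\ne i}|a_{ij}|\ \text{ for all } i&&(r=\infty).
\end{aligned}\tag{3}
$$

Each is preserved by copies, nonnegative combinations and limits.

No exponent can be dispensed with. For $1<r<\infty$ the matrix

$$\begin{pmatrix}r-1&-r\\0&1\end{pmatrix}$$

is of type $r$ by Young's inequality. It fails the last two conditions in (3). For another exponent $r'\in(1,\infty)$, the sum in (3) at $z=(t,1)$ vanishes at $t=1$ with derivative $r-r'\neq0$. So this matrix is of no other type.

## §4. The Uniqueness Problem.

Suppose first that all members of $\mathcal A$ are of type $r$, and let $M$ be a network. For small $\varepsilon>0$ the matrix $M+D-\varepsilon I$ is of type $r$. Hence all eigenvalues of $M+D$ have real part at least $\varepsilon$.

Now suppose that there is no common type. We shall construct a network $M$ for which some $M+D$ is singular. If all members of $\mathcal A$ are diagonal, one of them has a negative entry and we are done. We may therefore assume that some member has a nonzero entry off the diagonal.

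A *test* is a pair $(A,z)$, where $A\in\mathcal A$ and $z$ has no zero coordinate. Put

$$g_i=\operatorname{sgn}(z_i)(Az)_i,\qquad T(r)=\sum_i g_i|z_i|^{r-1}\qquad(-\infty<r<\infty). \tag{4}$$

For every real $r$ some test has $T(r)<0$:

- For $r>1$ this follows from (3) and continuity.
- For $r=1$, take a column $j$ which violates (3). Put $z_j=1$, and let the other $z_i$ be small, with $z_ia_{ij}\le0$.
- For $r<1$, take a row $i$ with a nonzero entry off the diagonal. Fix the other coordinates so that $\sum_{j\ne i}a_{ij}z_j\ne0$, and let $z_i$ have the opposite sign and tend to $0$. Then $T(r)\to-\infty$.

The last construction gives a test in which $|z_i|$ is strictly smallest and $g_i<0$. There is also a test in which $|z_i|$ is strictly largest and $g_i<0$. For this, take a row $i$ which violates the last condition in (3), put $z_i=1$, and let the other $|z_j|$ be just below $1$, with $a_{ij}z_j\le0$. We call these two the *end tests*. Between them they give $T(r)<0$ for all sufficiently large $|r|$.

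Each of these requirements is open in $z$, so all the numbers $\log|z_i|$ may be taken rational. By compactness there are finitely many tests $(A_k,z_k)$, including the end tests, such that $\min_kT_k(r)<0$ for every real $r$. After multiplying each $z_k$ by a positive number, we have for a common $\rho>1$

$$|z_{ki}|=\rho^{\,l_{ki}},\qquad \min_i l_{ki}=0,\qquad \max_i l_{ki}=d_k,$$

where the $l_{ki}$ are integers. For $0\le t\le1$ define

$$h_k(t)=\sum_i g_{ki}\,t^{l_{ki}}(1-t)^{d_k-l_{ki}},\qquad u_k(t)=\max\{0,-h_k(t)\}. \tag{5}$$

If $t/(1-t)=\rho^{r-1}$, then $h_k(t)$ has the sign of $T_k(r)$. At $t=0$ and at $t=1$ one of the end tests has $h_k(t)<0$. Consequently

$$\sum_kh_k(t)u_k(t)=-\sum_ku_k(t)^2<0\qquad(0\le t\le1). \tag{6}$$

We next pass from negative values to negative coefficients, by the binomial device used in Pólya's theorem on positive forms [12]. For a large integer $N$ put

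$$w_{kl}=\binom{N-d_k}{l}u_k(l/N)\qquad(0\le l\le N-d_k),$$

and $w_{kl}=0$ for other integers $l$. Let

$$G_\nu=\sum_k\sum_i g_{ki}\,w_{k,\nu-l_{ki}}\qquad(0\le\nu\le N). \tag{7}$$

Write $(a)_l=a(a-1)\cdots(a-l+1)$ and $t=\nu/N$. For fixed $0\le l\le d$ we have, uniformly in $\nu$,

$$\binom{N-d}{\nu-l}\Big/\binom N\nu=\frac{(\nu)_l\,(N-\nu)_{d-l}}{(N)_d}=t^l(1-t)^{d-l}+O(1/N).$$

Thus $G_\nu/\binom N\nu=\sum_kh_k(t)u_k(t)+o(1)$ uniformly. By (6) we can fix $N$ so that every $G_\nu$ is negative.

Let $L$ be the largest order of the $A_k$. The coordinates of our network are the triples $(\nu,\sigma,c)$, where $0\le\nu\le N$, $\sigma=\pm1$, and $c$ is a residue modulo $L$. For each $k$, each $0\le l\le N-d_k$, and each $\sigma$ and $c$, take a copy of $A_k$ with weight $\rho^{-l}w_{kl}$, and place its $i$-th coordinate at

$$(l+l_{ki},\ \sigma\operatorname{sgn}z_{ki},\ c+i).$$

These places are distinct because their last entries are. Let $M$ be the sum of the weighted copies, and let $Z(\nu,\sigma,c)=\sigma\rho^\nu$.

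On the copy just described, $Z$ restricts to $\sigma\rho^lz_k$. The copy therefore contributes to $MZ$, at its $i$-th place, the number $w_{kl}g_{ki}$ multiplied by the sign of that place. A place and a pair $(k,i)$ determine at most one copy. Hence

$$(MZ)(\nu,\sigma,c)=\sigma G_\nu. \tag{8}$$

So $(M+D)Z=0$, where $D$ has the positive entries $-G_\nu\rho^{-\nu}$. We have proved the following theorem.

**Theorem 1.** *For any nonempty family $\mathcal A$ of real square matrices the following statements are equivalent.*

*(a) $M+D$ is nonsingular for every network $M$ over $\mathcal A$ and every positive diagonal $D$.*

*(b) For every such $M$ and $D$, all eigenvalues of $M+D$ have positive real part.*

*(c) There is one $r\in[1,\infty]$ such that every member of $\mathcal A$ is of type $r$.*

By M. Riesz's convexity theorem, $\log\|e^{-tA}\|_r$ is a continuous convex function of $1/r$. The types of a given matrix therefore form a closed interval of $[1,\infty]$, possibly empty. Compact intervals which meet in pairs have a common point, and so we obtain:

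**Corollary 1.** *A family has property (a) if and only if each subfamily with at most two members has it.*

For a symmetric matrix the interval contains the conjugate of each of its exponents, so it contains $2$ unless it is empty. For gradients, therefore, Theorem 1 returns convexity. The other exponents matter only when there is no common objective.

## §5. Nonlinear Activities.

An *activity* is a continuously differentiable map $f$ from an open convex subset of some $\mathbb R^d$ into $\mathbb R^d$. It gives the amounts drawn from $d$ budgets as functions of their multipliers. A *system* over a family of activities is an equation

$$F(z)+h(z)=B,\qquad F(z)=\sum_kw_kE_kf_k(E_k^Tz+c_k). \tag{9}$$

Here the sum is finite, the $f_k$ belong to the family, the $E_k$ are as in §2, and $w_k\ge0$. The vectors $c_k$ and $B$ are arbitrary. The term $h(z)=(h_1(z_1),\dots,h_m(z_m))$ represents private uses of the budgets, each $h_i$ being continuous and strictly increasing. When $z$ consists of logarithms of multipliers, the shifts $c_k$ play the part of Thrall's weights $p_j$.

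**Theorem 2.** *Every system (9) over a family of activities has at most one solution if and only if all the Jacobians of all the activities are of one common type $r$. In that case the $\ell_r$ distance between two trajectories of $\dot z=B-F(z)-h(z)$ never increases.*

Suppose there is a common type. The domain of $F$ is convex, so for any two of its points

$$F(z)+h(z)-F(z')-h(z')=(\bar M+D)(z-z'),$$

where $\bar M$ is the mean of the Jacobian of $F$ on the segment. Since $\bar M$ is of type $r$, both assertions follow.

If there is no common type, Theorem 1 and (1) give a network $M$ of Jacobians with $\det(M+D)<0$. Choose the $c_k$ so that $F'(0)=M$. Put $B=F(0)$ and $h_i(t)=D_{ii}t+Kt^3$. For large $K$ the field $F+h-B$ points outward on the boundary of a fixed small cube about $0$, so its degree there is $1$. The zero at the origin has index $-1$, and hence there is another zero. This completes the proof.

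## §6. The Inverse Power Case.

Fix $\gamma>0$. There are $m$ bettors and $n$ horses. Horse $j$ carries an outside stake $s_j>0$. Bettor $i$ has a budget $B_i>0$ and weights $p_{ij}\ge0$, not all zero. He divides his budget into stakes $b_{ij}\ge0$ on the horses with $p_{ij}>0$. The *pool* on horse $j$ and his *share* of it are

$$P_j=s_j+\sum_ib_{ij},\qquad x_{ij}=b_{ij}/P_j.$$

He seeks to minimize

$$\sum_jp_{ij}(1-x_{ij})^\gamma. \tag{10}$$

With the other stakes fixed, this is the problem of §6 of [17]. For $\gamma=1$ he maximizes his expected fraction of the money paid out. In an *$\varepsilon$-equilibrium* no bettor can lower (10) by more than $\varepsilon$, and an *equilibrium* is the case $\varepsilon=0$. An equilibrium always exists [13].

By convexity, stakes which exhaust the budgets form an equilibrium exactly when there are numbers $z_i$ such that

$$\min\Big\{b_{ij},\ e^{-z_i}-\gamma p_{ij}(1-x_{ij})^\gamma/P_j\Big\}=0\qquad(p_{ij}>0). \tag{11}$$

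The stakes determine $z$. Conversely, for given $z$ we can solve (11) one horse at a time, by the share function method of contest theory [5]. Drop the index $j$, and put

$$a_i=z_i+\log(\gamma p_i),\qquad \pi=\log P,\qquad X(u)=\max\{0,1-e^{-u/\gamma}\}.$$

Then (11) becomes

$$x_i=X(a_i-\pi),\qquad \sum_iX(a_i-\pi)+se^{-\pi}=1. \tag{12}$$

The left side of the last equation decreases strictly in $\pi$, so there is exactly one solution. By the same monotonicity, if every $a_i$ changes by an amount in $[-t,t']$, where $t,t'\ge0$, then so does $\pi$. Let $F_i(z)$ be the resulting total stake of bettor $i$ on all horses. Equilibria correspond one to one to solutions of $F(z)=B$.

Consider a horse on which all shares are positive. Write $c=s/P$ and $y_i=(1-x_i)/\gamma$. Differentiation of (12) gives

$$\sum_iy_i(\dot z_i-\dot\pi)=c\dot\pi,\qquad \dot b_i=P\,[x_i\dot\pi+y_i(\dot z_i-\dot\pi)]. \tag{13}$$

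The Jacobian of the stakes is thus $PA$, where

$$A=\operatorname{diag}(y)+(x-y)\omega^T,\qquad \omega=y\Big/\Big(c+\sum_iy_i\Big). \tag{14}$$

Let $1<r<\infty$. If $\dot z=t$ and $\dot\pi=1$, the first equation in (13) lets us separate the variables:

$$\sum_i\varphi(t_i)(At)_i=c+\sum_i\big[x_i\varphi(t_i)+y_i(\varphi(t_i)-1)(t_i-1)\big]. \tag{15}$$

This leads to the definitions

$$\psi_r(x)=\min_{t\in\mathbb R}\Big[x\varphi(t)+\frac{1-x}{\gamma}(\varphi(t)-1)(t-1)\Big]\qquad(0\le x<1), \tag{16}$$

$$\Psi_r(\theta)=k\,\psi_r(\theta)+\psi_r(1-k\theta),\qquad k=\lfloor1/\theta\rfloor, \tag{17}$$

$$\theta^*(\gamma)=\sup\{\theta\in(0,1):\ \Psi_r(\theta)>0\text{ for some }1<r<\infty\}. \tag{18}$$

Clearly $\psi_r(0)=0$, $\psi_r(x)\le x$, and $\psi_r$ is concave. It is even strictly concave, for otherwise one $t$ would be optimal in (16) for an interval of values of $x$. But as a function of $u=\varphi(t)$, the product $(\varphi(t)-1)(t-1)$ has a two-sided derivative everywhere, possibly infinite. At an optimal point this derivative equals $-\gamma x/(1-x)$, which determines $x$.

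The vector $(\theta,\dots,\theta,1-k\theta)$ majorizes every probability vector with entries at most $\theta$. By Karamata's inequality,

$$\Psi_r(\theta)=\min\Big\{\sum_i\psi_r(x_i):\ 0\le x_i\le\theta,\ \sum_i x_i=1\Big\}, \tag{19}$$

and $\Psi_r$ is strictly decreasing. Hence $\Psi_r(\theta)>0$ for some $r$ if $\theta<\theta^*$, while $\Psi_r(\theta)<0$ for all $r$ if $\theta>\theta^*$.

We have $\psi_2(x)=x-\gamma x^2/(4(1-x))$, and the choice $t=-1$ gives $\psi_r(x)\le-x+4(1-x)/\gamma$. Therefore

$$\frac4{4+\gamma}\le\theta^*(\gamma)\le\frac{4+\gamma}{4+2\gamma}. \tag{20}$$

The same two facts give $\theta^*(4k-4)=1/k$ for $k=2,3,\dots$.

For $\gamma=1$ we claim that

$$0.832<\theta^*(1)\le5/6. \tag{21}$$

Take $r=5/3$, and write $t=\pm s^3$ with $s\ge0$ and $u=s^2-1$.

At $x=0.832$ the bracket in (16) is nonnegative for $t\ge0$. For $t<0$ it equals

$$0.168\,(s-1)^2\big(s^3+2(s+1)^2\big)+0.008u-0.16.$$

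This is at least $0.336u^2+0.008u-0.16$, which exceeds $-0.1601$.

At $x=0.168$ the bracket is at least $0.832$ for $t<0$. For $t\ge0$ it equals

$$0.168(1+u)+0.832\,u^2\Big(s+\frac1{s+1}\Big).$$

If $s\le0.87$, then $u<-0.24$ and the last factor is at least $1$, so the expression is at least $0.168$. If $s\ge0.87$, the last factor exceeds $1.4$, and minimizing over $u$ gives more than $0.1619$.

Thus $\Psi_{5/3}(0.832)>0$, and (21) follows by continuity. In contrast, $\Psi_2(\theta)$ is negative as soon as $\theta>(1+\sqrt{3/7})/2=0.827\ldots$.

## §7. Shares Below the Threshold.

**Theorem 3.** *Let $0<\theta<\theta^*(\gamma)$. Every game of §6 has at most one equilibrium in which no share exceeds $\theta$. Suppose also that $\gamma$ and $\theta$ are fixed rationals, that the $B_i,s_j,p_{ij}$ are integers at most $W$, and that such an equilibrium exists. Then its stakes can be computed to within $\varepsilon$ in time polynomial in $m$, $n$, $W$ and $\log(1/\varepsilon)$.*

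The set of $z$ which give small shares need not be convex, so we first alter the game outside it. Choose $r$ with $\mu=\Psi_r(\theta)>0$. Choose an integer $K\ge1/\gamma$ so large that

$$\varphi(t)+K(\varphi(t)-1)(t-1)\ge1-\mu/2\qquad\text{for all }t. \tag{22}$$

Let $\tilde X$ agree with $X$ until it reaches the value $\theta$, and continue linearly with slope $K$. Using $\tilde X$ in (12) defines a locally Lipschitz map $\tilde F$. Every equilibrium with shares at most $\theta$ satisfies $\tilde F(z)=B$.

Along any segment, (13) holds almost everywhere for the altered horse if we put

$$y_i=0\ \ (x_i=0),\qquad y_i=(1-x_i)/\gamma\ \ (0<x_i\le\theta),\qquad y_i=K\ \ (x_i>\theta).$$

The two corners of $\tilde X$ cause no difficulty, since a Lipschitz function has derivative zero almost everywhere on each level set. We assert that

$$\sum_i\varphi(\dot z_i)\dot b_i\ \ge\ \kappa\sum_ib_i|\dot z_i|^r, \tag{23}$$

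with a constant $\kappa>0$ which does not depend on the game.

Let $\eta=(1-\theta)/\gamma$, so that $y_i\ge\eta x_i$. If $\dot\pi=0$, then (23) holds with $\kappa=\eta$. Otherwise we may assume by homogeneity that $\dot\pi=1$. The left side of (23) is then $PQ$, where $Q$ is the right side of (15).

A bracket in (15) with $x_i\le\theta$ is at least $\psi_r(x_i)$. One with $x_i>\theta$ is at least $x_i(1-\mu/2)$, by (22). Cut $c$ and the shares exceeding $\theta$ into pieces of size at most $\theta$. Using $x\ge\psi_r(x)$ for each piece, and then (19), we get $Q\ge\mu/2$.

Each bracket is also at least

$$x_i\big[\varphi(t_i)+\eta(\varphi(t_i)-1)(t_i-1)\big]\ge x_i\big(\tfrac\eta2|t_i|^r-C\big)$$

for a constant $C>0$. The two estimates together give $(1+2C/\mu)Q\ge\frac\eta2\sum_i x_i|t_i|^r$. This proves (23).

Now let $\tilde F(z^*)=B$. Summing (23) over the horses and integrating from $z^*$ to $z$, we obtain

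$$\langle\varphi(z-z^*),\tilde F(z)-B\rangle\ \ge\ \kappa\sum_i|z_i-z_i^*|^r\int_0^1\tilde F_i\big(z^*+t(z-z^*)\big)\,dt. \tag{24}$$

Every integral is positive, because $\tilde F_i\ge0$ and $\tilde F_i(z^*)>0$. So $\tilde F(z)=B$ forces $z=z^*$, and uniqueness is established.

For the computation, "polynomial" will refer to $m,n,W$. By (11), $z^*$ lies in the box $\Omega$ given by

$$\frac1{\gamma W}\le e^{z_i}\le\frac{(m+1)W}{\gamma(1-\theta)^\gamma}.$$

Each pool is at most $\max\{s,\max_ie^{a_i}\}$. By (13), $\tilde F$ therefore has a polynomial Lipschitz constant $\Lambda$ on $\Omega$ in the $\ell_r$ norm. Since $B_i\ge1$, each integrand in (24) is at least $1/2$ on an initial interval of inverse polynomial length. So for $z\in\Omega$ the right side of (24) is at least $\lambda\|z-z^*\|_r^r$, with $1/\lambda$ polynomial.

Replace $z$ by $z-\tau(\tilde F(z)-B)$, and truncate each coordinate to $\Omega$. If $\|w\|_r\le\alpha\|v\|_r$ and $\alpha\le1$, Taylor's formula and Hölder's inequality give

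$$\|v-w\|_r^r\le\|v\|_r^r-r\langle\varphi(v),w\rangle+C_r\,\alpha^{\min(r,2)}\|v\|_r^r.$$

Truncation does not increase the distance to $z^*$. One step thus multiplies $\|z-z^*\|_r^r$ by at most

$$1-r\tau\lambda+C_r(\tau\Lambda)^{\min(r,2)}.$$

For a suitable inverse polynomial $\tau$ this is at most $1-\tau\lambda$. Equation (12) is solved by bisection, and because the step contracts toward $z^*$, polynomially many digits suffice. The stakes are Lipschitz functions of $z$ with a polynomial constant. This completes the proof.

For example, if $\gamma=1$ and every $s_j\ge0.202\max_iB_i$, then no share can exceed $0.832$. The equilibrium is then unique, whatever the weights and the number of bettors.

## §8. Shares Above the Threshold.

**Theorem 4.** *Let $\theta^*(\gamma)<\theta<1$.*

*(i) Some game of §6 has two equilibria in which all shares are less than $\theta$.*

*(ii) There are constants $\varepsilon>0$ and $W$, depending only on $\gamma$ and $\theta$, such that finding an $\varepsilon$-equilibrium is PPAD-hard, even for games with integer data at most $W$ in which every $\varepsilon$-equilibrium has all shares less than $\theta$.*

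Let $\mathcal A$ consist of the matrices (14), of all orders, with $0<x_i<\theta$ and $c=1-\sum x_i>0$. Any positive multiple $PA$ is the Jacobian at $z=0$ of the horse with

$$s=cP,\qquad \gamma p_i=P(1-x_i)^{-\gamma}.$$

So each network over $\mathcal A$ is the Jacobian at $0$ of a collection of horses. Horses with a single bettor supply every positive diagonal $D$.

**There is no common type.** Fix $x$ with $\theta^*<x<\theta$. Put $y=(1-x)/\gamma$ and $k=\lfloor1/x\rfloor$. By (20), $x>4y$. Consider (14) with $c=0$, with main shares $(x,\dots,x,1-kx)$, and with $N\ge1$ further bettors of share $0$, for whom $y_i=1/\gamma$. This matrix is a limit of members of $\mathcal A$. It is enough to show that for each $r$ it violates (3) when $N$ is large.

For $1<r<\infty$, give each main bettor his optimal $t_i$ from (16). Give each further bettor $t=1+\tau/N$, where $\tau=-\sum(1-x_i)(t_i-1)$, summed over the main bettors. Then $\dot\pi=1$, and (15) tends to $\Psi_r(x)<0$ as $N\to\infty$.

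For $r=\infty$, take the row of a bettor with share $x$. Its diagonal entry tends to $y$, while the sum of the absolute values of its other entries tends to $x-y>y$.

For $r=1$, take the column of a further bettor $f$. Then

$$a_{ff}-\sum_{i\ne f}|a_{if}|=\omega_f\sum_i\big(y_i-|x_i-y_i|\big)=\omega_f\Big(1-2\sum_i(x_i-y_i)_+\Big).$$

The last sum exceeds $3kx/4$, which exceeds $1/2$ if $k\ge2$ or $x>2/3$. In the remaining case $k=1$ and $\gamma>2$, and the two main bettors contribute at least $1-1/\gamma>1/2$. So this column violates (3).

By Theorem 1, some network $M$ over $\mathcal A$ has a negative principal minor.

**Confining the multipliers.** Take a collection of horses as above, which we call *ordinary*, with at least one for each bettor. Let $F^0$ give the total stakes on them. For small $\delta>0$ and given numbers $R_i\ge0$, add for each bettor a private *stop horse* with

$$s=\delta^{-2},\qquad\gamma p=s\,e^{\delta R_i}.$$

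Its stake is zero for $z_i\le\delta R_i$. For larger $z_i$, its share $\xi$ satisfies

$$z_i=\delta R_i-(\gamma+1)\log(1-\xi). \tag{25}$$

A bounded stake on the stop horse therefore forces $z_i\le\delta R_i+O(\delta^2)$.

For a lower bound, suppose that all coordinates of $z$ lie in $[-t,t']$, where $t,t'\ge0$, and that $z_i=-t$. On an ordinary horse of bettor $i$, the number $\pi$ differs from its value at $z=0$ by some $v\in[-t,t']$, and $a_i-\pi$ falls by $t+v$. Let $\beta\in(0,1]$ be a lower bound for the ratios $y_i/x_i$ on the ordinary horses at $z=0$. Since $X$ is concave where it is positive, his share is multiplied by at most $e^{-\beta(t+v)}$. The pool is multiplied by $e^v$. Hence

$$F_i^0(z)\le F_i^0(0)\,e^{\,t'-\beta t}. \tag{26}$$

**Proof of (i).** Take ordinary horses with Jacobian $M+D$, where $\det(M+D)<0$. Put $B=F^0(0)$ and $R_i=1$. For small $\delta$, (25) and (26) show that $F-B$ points outward on the boundary of the cube $[-3\delta/\beta,\,2\delta]^m$. Throughout this cube all shares are less than $\theta$. The origin is a zero of index $-1$, so there is a second zero.

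**Two components for (ii).** We shall encode truth values in the multipliers, as is done for auctions in [4]. The negative minor will supply amplification, in the manner of a negative resistance in an electrical circuit.

First we need a one-way connection. Take (14) for two bettors, with shares $x$ and nearly $0$. Since $x>2y$, we have $a_{12}>-a_{21}>0$. Add to this matrix $-a_{21}/a_{12}$ times its copy with the two coordinates exchanged. After scaling we get a network

$$C=\begin{pmatrix}c_1&4\\0&c_2\end{pmatrix}.$$

Next, choose a small $t>0$ such that $M+tI$ has a negative principal minor and none equal to zero. Let $S$ be a minimal index set with negative minor, and put $G=(M+tI)_S$. Call one index in $S$ the *port*, label it $0$, and let $\mathbf e$ be its unit vector. Put

$$d_0=-\det G/\det G_{S\setminus\{0\}}>0.$$

For $d>d_0$, the matrix $G+d\,\mathbf e\mathbf e^T$ is a P-matrix, and the port entry of its inverse is $1/(d-d_0)$.

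Now take $M+tI+d\,\mathbf e\mathbf e^T$, and add a large number to each diagonal entry outside $S$. Expanding the minors as in (1) shows that the result is a P-matrix. The port entry $g$ of its inverse is as near $1/(d-d_0)$ as we please. Multiply this matrix by $g$. If $d$ is close enough to $d_0$, we obtain a P-matrix

$$H=gM+D,\qquad (H^{-1})_{00}=1,\qquad D_{00}>3\max(|c_1|,|c_2|). \tag{27}$$

**The reduction.** In the Pure-Circuit problem each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that:

- a NOT gate with input $0$ or $1$ outputs the opposite value;
- a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and copies an input in $\{0,1\}$ to both.

This problem is PPAD-complete even if each node meets at most three wires, a wire being a pair consisting of an input and an output of one gate [6, Corollary 2.3].

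Give the output $w$ of each NOT or NOR gate the *bias* $q_w=1$. In each PURIFY gate with input $u$, insert a new node $u'=\mathrm{NOT}\,u$ with bias $1$. Wire $u'$, in place of $u$, to the two outputs, and give them the biases $7/4$ and $3/4$. Each node still meets at most three wires.

For each node take a separate block of bettors with ordinary horses realizing $H$, and identify the node with its port. For each wire $u\to w$ add horses realizing $C$, with first coordinate $w$ and second coordinate $u$. Subtract the diagonal entries so introduced from the corresponding $D_{00}$, as (27) permits. The Jacobian $J$ of $F^0$ at $0$ then acts in the block of $w$ by

$$(J\zeta)^{(w)}=H\zeta^{(w)}+4\,\mathbf e\sum_{u\to w}\zeta_u. \tag{28}$$

At the ports put $R_i=0$. For the other bettors put $R_i=2\|H^{-1}\mathbf e\|_\infty$ and $q_i=0$. Add the stop horses, and let

$$B=F^0(0)-\delta q.$$

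Each bettor has boundedly many horses, each horse has boundedly many bettors, and for given $\delta$ the data come from a fixed finite list. All the following estimates are therefore independent of the circuit.

Suppose that

$$\|F(z)-B\|_\infty\le\delta^2. \tag{29}$$

By (25), $z_i\le\delta R_i+O(\delta^2)$ for all $i$. If the least coordinate of $z$ is negative, that bettor stakes nothing on his stop horse, and (26) and (29) show that this coordinate is at least $-O(\delta)$. Thus $\zeta=z/\delta$ is bounded. In particular, for small $\delta$ all shares stay below $\theta$ by a fixed margin.

By Taylor's formula, $(J\zeta+q)_i$ equals $-1/\delta$ times the stake of bettor $i$ on his stop horse, up to an error $O(\delta)$. That stake is nonnegative, and it is positive only if $\zeta_i>R_i$. Hence

$$\max\{\zeta_i-R_i,\ (J\zeta+q)_i\}=O(\delta). \tag{30}$$

Write $\alpha_w=-\zeta_w$ at the ports. Fix inputs $\alpha_u\ge0$, and consider (30) in the block of $w$ with right side zero. By (2) and (28) it has exactly one solution. Substitution shows that this solution is

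$$\zeta^{(w)}=-\alpha_wH^{-1}\mathbf e,\qquad \alpha_w=\Big(q_w-4\sum_{u\to w}\alpha_u\Big)_+.$$

In (30) the variables are bounded and the inputs are at least $-O(\delta)$. By compactness we can therefore fix $\delta$ so that (29) implies

$$\Big|\alpha_w-\Big(q_w-4\sum_{u\to w}\alpha_u\Big)_+\Big|\le0.01\qquad\text{for all nodes }w. \tag{31}$$

Read $\alpha_w\le0.01$ as $0$, $\alpha_w\ge1/2$ as $1$, and anything else as $\bot$. By (31) the NOT and NOR gates are satisfied, and each PURIFY gate copies an input in $\{0,1\}$. Moreover, if $\alpha_{u'}\le1/4$, its output with bias $7/4$ reads $1$. If $\alpha_{u'}\ge1/4$, its output with bias $3/4$ reads $0$. So every $z$ satisfying (29) solves the circuit.

**Passage to approximate equilibria.** With $\delta$ now fixed, round the finite list of data to rationals, and take an $\varepsilon$-equilibrium of the rounded game. Let $z_i$ be the multiplier in (11) of the exact best reply of bettor $i$. It is bounded, and it can be approximated by bisection.

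The loss (10) is uniformly strongly convex in his own stakes, so these stakes are within $O(\sqrt\varepsilon)$ of that best reply. Thus (11) holds for the unrounded data, with an error which tends to zero with $\varepsilon$ and the rounding error.

For given $z$, (11) has only one solution on each horse. By compactness the actual stakes approach that solution, uniformly over the finitely many kinds of horses. For a small enough constant $\varepsilon$ and a fine enough rounding, (29) therefore holds and all the actual shares are less than $\theta$. The same is true when $z$ is replaced by a close enough rational approximation.

Finally, multiply all budgets and outside stakes by one integer and all weights by another, so as to clear denominators. The data are now bounded integers, and $\varepsilon$ is rescaled by a constant. This proves (ii).
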